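\documentclass[fleqn,11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Minimax rates for the fractal index of Gaussian time series data under second-derivative assumptions on the variogram, with and without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the fractal index $\alpha\in(-1/2,1/2)$ of a Gaussian process with stationary increments can be estimated from $n$ equidistant observations on the unit interval. We work under the standard assumptions used by Bennedsen (2016), which control two derivatives of the variogram. The usual regression estimator loses its $\sqrt n$ rate at $\alpha=1/4$. We show that, in the minimax sense, so does every estimator. The optimal error is of order $\sqrt{\log n/n}$ at $\alpha=1/4$, and of order $n^{-(1-2\alpha)}$ from there up to an explicit second threshold between $0.39$ and $0.44$, where a third regime begins. We also find the optimal rate under additive Gaussian white noise of any bounded variance. For a fixed positive variance, it agrees with the known rate for noisy fractional Brownian motion if and only if $\alpha<1/4$. One estimator attains all these rates, given a compact range for $\alpha$ and the remainder exponent in the assumptions.
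\end{abstract}

\section{Introduction}

The fractal index $\alpha$ measures the roughness of the paths of a stochastic process, and it is routinely estimated from data on surfaces, turbulence and financial volatility; see \citet{GSP12} for a survey. \citet{Ben16} sets out a general framework for this task. Its assumptions, (A1)--(A4) below, build on \citet{BNCP09} and constrain the variogram and its first two derivatives. Under them, the log-log regression estimator of $\alpha$ has an error of order $n^{-1/2}$ when $\alpha<1/4$. The order becomes $\sqrt{\log n/n}$ at $\alpha=1/4$ and $n^{-(1-2\alpha)}$ for $\alpha>1/4$ \citep[Remark 2.4]{Ben16}. This paper asks how far these rates can be improved.

The slowdown goes back to \citet{GL89}, and it is usually blamed on the use of first-order increments. For the fractional Brownian motion (fBm), the optimal error is of order $n^{-1/2}$ for every $\alpha$ \citep{BF18}. Higher-order increments recover this order in semiparametric models too \citep{IL97,KW97}, but the proofs ask more of the variogram. For instance, \citet{CHPP13} control four derivatives when using second-order increments. \citet{ABLN20}, who estimate the scale of the variogram, pass from two derivatives to three exactly at $\alpha=1/4$. The closest earlier work on optimality is \citet{LR01}. Their variance bounds contain a term that depends on the regularity of the variogram, whereas their lower bound is of order $n^{-1/2}$ for remainders as small as those considered here. We are not aware of a published lower bound showing that the additional derivatives are needed.

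Our main contribution is such a bound, together with a matching estimator. Under (A1)--(A4) the barrier at $\alpha=1/4$ holds for all estimators. The regression estimator is rate optimal, including the logarithm at $\alpha=1/4$, for all $\alpha$ up to a second threshold $\alpha_*\in(0.39,0.44)$. Above $\alpha_*$ a better rate is possible, and we find it. The lower bound holds in arbitrarily small neighborhoods of the fBm.

The second contribution concerns measurement noise, for which \citet{Ben16} obtains no rate of convergence. For the fBm in white noise of fixed variance, the optimal error is of order $n^{-1/(4\alpha+4)}$ \citep{GH07,Szy22,ST23}. We find the optimal order under (A1)--(A4) as a function of both $n$ and the variance of the Gaussian noise. The fBm rate is attainable for $\alpha<1/4$ only. Between $1/4$ and $\alpha_*$, for example, it is replaced by $n^{-(2-4\alpha)/5}$.

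Lastly, the limit theorems in this literature concern one fixed process, whereas a minimax bound lets the process change with $n$. We show that the obstruction is present for fixed processes as well. In particular, no estimator is $\sqrt n$-consistent at every Gaussian process that satisfies (A1)--(A4) with index in a given open subinterval of $(1/4,1/2)$.

The lower bounds rest on moving the difference between two power-law spectra onto a sparse set of spectral lines. These lines must have very small Fourier coefficients, and we obtain them from the exponential sum estimate of \citet{Weil48}. The use of character sums to avoid the logarithmic loss of a random construction follows \citet{And07}. The role of square summability is suggested by the theorem of Iva\v{s}ev-Musatov on singular measures \citep[see][]{Kor77}. The estimator is built from standard parts, namely second-order increments and pre-averaging \citep{JLMPV09}.

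Section \ref{sec:setup} states the assumptions and defines the rates. Section \ref{sec:main} gives the lower bounds and then the estimator. Section \ref{sec:concl} lists some open problems. The proofs are collected in the appendix.

\section{Setup}\label{sec:setup}

Let $X$ be a zero-mean Gaussian process with stationary increments and variogram $\gamma(x):=\E[|X_{t+x}-X_t|^2]$. Throughout, we fix $\delta\in(0,1/2)$ and put $\beta:=1-\delta$. The assumptions of \citet{Ben16} are the following.

\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\gamma(x)=x^{2\alpha+1}L(x)$ for $x>0$, where $\alpha\in(-1/2,1/2)$. The function $L$ is continuously differentiable, slowly varying at zero, and bounded away from zero near zero.
\item $\gamma''(x)=x^{2\alpha-1}L_2(x)$, where $L_2$ is continuous on $(0,\infty)$ and slowly varying at zero.\footnote{For $\alpha=0$, the factor $x^{2\alpha-1}$ is replaced by any function bounded in absolute value on $(0,1]$ by $Cx^{-b}$, for some $b>1/2$.}
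\item $\limsup_{x\to0}\sup_{y\in[x,x^b]}|L_2(y)/L(x)|<\infty$ for some $b\in(0,1)$.
\item $|L'(x)|\le C(1+x^{-\delta})$ on $(0,1]$ for some $C>0$.
\end{enumerate}

\subsection{A uniform version of the assumptions}

A minimax statement requires bounds on the constants hidden in (A1)--(A4). Define
\begin{align}\label{eq:norm}
\|R\|_\alpha:=\sup_{0<x\le1}\left(x^{-2\alpha-\beta}|R'(x)|+x^{1-2\alpha}|R''(x)|\right).
\end{align}
Let $\G(\alpha,M)$ be the class of zero-mean Gaussian processes with stationary increments for which
\begin{align*}
\gamma(x)=c\left(x^{2\alpha+1}+R(x)\right),\qquad c>0,\quad R\in C^2(0,\infty),\quad R(0+)=0,\quad \|R\|_\alpha\le M .
\end{align*}
We call $c$ the scale and $R$ the remainder. The fBm with Hurst index $\alpha+1/2$ has $R=0$. The next result shows that these classes express the assumptions above.

\begin{proposition}\label{prop:class}
(i) If $X$ satisfies (A1)--(A4) with $\alpha\ne0$, then $X\in\G(\alpha,M)$ for some $M$.

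(ii) If $X\in\G(\alpha,M)$ and $x^{1-2\alpha}R''(x)\to0$ as $x\to0$, then $X$ satisfies (A1)--(A4).
\end{proposition}

\subsection{Observations and rates}

We observe
\begin{align}\label{eq:Z}
Z_j=\mu+X_{j/n}+u_j,\qquad j=1,\ldots,n,
\end{align}
where $\mu\in\R$ and the $u_j$ are iid $N(0,\sigma_u^2)$, independent of $X$. The case $\sigma_u^2=0$ is included. We write $\lambda:=\sigma_u^2/c$ for the noise-to-signal ratio.

For real $N\ge1$, put
\begin{align*}
\bar r_N(\alpha):=\Big(\frac1N\sum_{1\le k\le N}k^{4\alpha-2}\Big)^{1/2},\qquad
\theta:=\frac{2\beta}{2\beta+(4\alpha+1)_+},\qquad
r_N(\alpha):=\min\{\bar r_N(\alpha),N^{-\theta/2}\}.
\end{align*}
Note that $1/4<\theta\le1$. The optimal rate will turn out to be
\begin{align}\label{eq:rate}
\varrho_n(\alpha,\lambda):=\inf_{1\le N\le n}\left(r_N(\alpha)+\tau_N\right),\qquad \tau_N:=\frac{\lambda N^{2\alpha+3/2}}{n}.
\end{align}
Here $r_N$ is the error incurred by working at time scale $1/N$, and $\tau_N$ is the error that the noise adds at this scale. The two terms in $r_N$ change places when $1-2\alpha=\theta/2$, that is, at
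\begin{align*}
\alpha_*:=\frac{1-2\beta+\sqrt{4\beta^2+4\beta+9}}{8}\in\Big(\frac{\sqrt{17}-1}{8},\frac{\sqrt3}{4}\Big)\approx(0.390,\,0.433).
\end{align*}
Table \ref{tab:rates} evaluates \eqref{eq:rate} in the two cases of most interest.

\begin{table}[ht]
\caption{Order of the optimal error $\varrho_n(\alpha,\lambda)$}\label{tab:rates}
\begin{center}
\begin{tabular}{lll}
\toprule
 & No noise & Fixed $\lambda>0$\\
\midrule
$-1/2<\alpha<1/4$ & $n^{-1/2}$ & $n^{-1/(4\alpha+4)}$\\
$\alpha=1/4$ & $n^{-1/2}(\log n)^{1/2}$ & $n^{-1/5}(\log n)^{2/5}$\\
$1/4<\alpha\le\alpha_*$ & $n^{-(1-2\alpha)}$ & $n^{-(2-4\alpha)/5}$\\
$\alpha_*\le\alpha<1/2$ & $n^{-\theta/2}$ & $n^{-\theta/(4\alpha+3+\theta)}$\\
\midrule
fBm only, any $\alpha$ (known) & $n^{-1/2}$ & $n^{-1/(4\alpha+4)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Optimal estimation of the fractal index}\label{sec:main}

Our main result exhibits two processes whose indices differ by a multiple of $\varrho_n$ and which the data cannot tell apart.

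\begin{theorem}\label{th:lower}
Fix $\alpha\in(-1/2,1/2)$, $\varepsilon\in(0,1)$ and $\Lambda>0$. There are $a>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\sigma_u^2\in[0,\Lambda]$. Put
\begin{align*}
\Delta:=a\,\varrho_n(\alpha,\sigma_u^2),\qquad \alpha^0:=\alpha,\qquad\alpha^1:=\alpha+\Delta .
\end{align*}
There are processes $X^i\in\G(\alpha^i,\varepsilon)$, $i=0,1$, which satisfy (A1)--(A4) and have scales in $[1-\varepsilon,1+\varepsilon]$, such that the corresponding laws $\PP^0,\PP^1$ of $(Z_1,\ldots,Z_n)$, with $\mu=0$, are at total variation distance at most $\varepsilon$. Consequently, every estimator $T_n$ satisfies
\begin{align*}
\max_{i=0,1}\ \PP^i\left(|T_n-\alpha^i|\ge\Delta/2\right)\ge\frac{1-\varepsilon}{2}.
\end{align*}
\end{theorem}

The exponents can be understood as follows. Take $\sigma_u^2=0$ and $\alpha>1/4$. Remove a fraction $\eta$ of the spectral mass at frequencies of order $n$, and return it as $\ell$ well-spread lines. The total mass of the lines can be learned only to relative accuracy $\ell^{-1/2}$, so they can conceal a change in $\alpha$ of size $\Delta=\eta\ell^{-1/2}$. For well-chosen lines, the correlations of the increments hardly change at lags below $\ell$, and they change by $O(\Delta)$ at larger lags. The bound on $R''$ permits this if $\Delta\lesssim n^{2\alpha-1}$. The bound on $R'$ permits it if $\Delta\lesssim\ell^{2\alpha+\beta}n^{-\beta}$. Together with $\eta\lesssim1$, these conditions allow $\Delta$ to be as large as $r_n(\alpha)$.

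\begin{remark}
The remainders of $X^0$ and $X^1$ are restrictions of entire functions. A qualitative smoothness assumption therefore does not improve the minimax rate.
\end{remark}

\subsection{A lower bound for a fixed process}

The processes in Theorem \ref{th:lower} depend on $n$. By iterating the construction we obtain one that does not, at the cost of a factor that tends to zero as slowly as we like.

\begin{theorem}\label{th:fixed}
Fix $\alpha_0\in(-1/2,1/2)$, $\varepsilon\in(0,1/2-\alpha_0)$, $\sigma_u^2\ge0$ and a positive sequence $\xi_n\to0$. For every sequence of estimators $T_n$, there are $\alpha\in[\alpha_0,\alpha_0+\varepsilon]$ and a process $X\in\G(\alpha,\varepsilon)$, satisfying (A1)--(A4) and with scale in $[1/2,2]$, such that, with $\mu=0$,
\begin{align*}
\PP\left(|T_n-\alpha|\ge\xi_n\,\varrho_n(\alpha,\sigma_u^2)\right)\ge\frac13\qquad\text{for infinitely many }n .
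\end{align*}
\end{theorem}

Take $\alpha_0>1/4$, $\sigma_u^2=0$ and $\xi_n=1/\log(n+1)$. Then $\sqrt n(T_n-\alpha)$ is not tight. Hence the $\sqrt n$ central limit theorem in \citet[Theorem 3.1]{Ben16} cannot be extended to any interval of indices above $1/4$ under (A1)--(A4), whichever estimator is used.

\subsection{Attaining the bound}

We first record a uniform version of the known rate of the regression estimator. For $p>0$, let $\hat\gamma_p(k/n):=(n-k)^{-1}\sum_{j\le n-k}|Z_{j+k}-Z_j|^p$. Let $\hat a$ be the OLS slope of $\log\hat\gamma_p(k/n)$ on $\log k$, $k=1,\ldots,m$, and put $\hat\alpha:=\hat a/p-1/2$. From now on, $I$ is a compact subinterval of $(-1/2,1/2)$.

\begin{proposition}\label{prop:ols}
Let $\sigma_u^2=0$, and fix $p>0$, $m\ge2$ and $M>0$. As $n\to\infty$, we have $\hat\alpha-\alpha=O_{\PP}(\bar r_n(\alpha))$, uniformly over $\alpha\in I$ and $X\in\G(\alpha,M)$.
\end{proposition}

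For $\alpha\le\alpha_*$, the rates $\bar r_n(\alpha)$ and $\varrho_n(\alpha,0)$ are of the same order. In this range, and in the absence of noise, Theorem \ref{th:lower} thus shows that $\hat\alpha$ is rate optimal.

For $\alpha>\alpha_*$, or with noise, we use a different estimator. Given a block length $b\le n/3$, let $d_1,\ldots,d_{3b}$ consist of $b$ copies of each of $1/b$, $-2/b$ and $1/b$, in this order. With $N_b:=\lfloor n/b\rfloor-2$, define
\begin{align*}
Y_i:=\sum_{l=1}^{3b}d_lZ_{(i-1)b+l},\qquad Q_b:=\frac1{N_b}\sum_{i=1}^{N_b}Y_i^2,\qquad V_b:=Q_b-\frac{Q_1}{b}.
\end{align*}
The $Y_i$ are second differences of block means. Subtracting $Q_1/b$ removes the expected contribution of the noise. For an fBm we have $\E[V_b]=c(b/n)^{2\alpha+1}v_b(\alpha)$, where
\begin{align*}
v_b(a):=q_b(a)-b^{-2a-2}q_1(a),\qquad q_b(a):=-\frac12\sum_{l,l'=1}^{3b}d_ld_{l'}\Big|\frac{l-l'}{b}\Big|^{2a+1}.
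\end{align*}
This suggests the estimator
\begin{align*}
\tilde\alpha_b:=\operatorname*{argmin}_{a\in I}\Big|\frac{V_{2b}}{V_b}-\Psi_b(a)\Big|,\qquad \Psi_b(a):=2^{2a+1}\frac{v_{2b}(a)}{v_b(a)} .
\end{align*}
The function $q_b$ and its derivative are Riemann sums. As $b\to\infty$, therefore, $v_b$ converges in $C^1(I)$ to the variance of the second difference of unit-length averages of an fBm, which is positive. We can thus fix $b_*=b_*(I)$ such that, for $b\ge b_*$, the functions $v_b$ have a common positive lower bound and $\Psi_b'\ge1$ on $I$.

It remains to choose $b$. Let $\mathcal B$ be the set of powers of two in $[b_*,n/6]$, and let $b_0$ be its largest element not exceeding $n^{2/3}$. Compute the pilot estimates
\begin{align*}
\check\alpha:=\tilde\alpha_{b_0},\qquad \check\lambda:=\frac{Q_1}{(n/b_0)^{2\check\alpha+1}|V_{b_0}|}.
\end{align*}
Let $\hat b$ minimize $r_{n/b}(\check\alpha)+\check\lambda(n/b)^{2\check\alpha+3/2}/n$ over $b\in\mathcal B$, and set $\tilde\alpha:=\tilde\alpha_{\hat b}$. This estimator uses $I$ and $\delta$, but not $\alpha$, $c$, $\mu$, $M$ or $\sigma_u^2$.

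\begin{theorem}\label{th:upper}
Fix $M,\Lambda>0$. There is a constant $C$ such that, for every $t>0$,
\begin{align*}
\limsup_{n\to\infty}\ \sup\ \PP\left(|\tilde\alpha-\alpha|>t\,\varrho_n(\alpha,\lambda)\right)\le\frac{C}{t^2},
\end{align*}
where the supremum is over $\alpha\in I$, $X\in\G(\alpha,M)$, $\mu\in\R$ and $\lambda\in[0,\Lambda]$.
\end{theorem}

The two hypotheses in Theorem \ref{th:lower} have rates of the same order, by Lemma \ref{lem:rates} below. Theorems \ref{th:lower} and \ref{th:upper} therefore match, and $\varrho_n$ is the minimax rate.

\begin{remark}
For $1/4<\alpha\le\alpha_*$, the rate is of order $\max\{n^{-1},(\lambda/n)^{2/5}\}^{1-2\alpha}$. Noise thus leaves the rate unchanged as long as $\lambda=O(n^{-3/2})$. This includes noise that dominates the increments of $X$, whose variance is of order $n^{-2\alpha-1}$.
\end{remark}

\begin{remark}
The noise-robust estimator of \citet{Ben16} takes the logarithm of $\hat f:=\hat\gamma_2(\kappa/n)-\hat\gamma_2(1/n)$ when $p=2$, with $\kappa\ge2$ fixed. It cannot replace $\tilde\alpha$ here. For fixed $\sigma_u^2>0$ and $\alpha>-1/4$, the signal and cross terms in $\hat f$ are $o_{\PP}(n^{-1/2})$, so that
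\begin{align*}
\sqrt n\hat f=2n^{-1/2}\sum_{j\le n-\kappa}u_j(u_{j+1}-u_{j+\kappa})+o_{\PP}(1)\stackrel{d}{\to}N(0,8\sigma_u^4).
\end{align*}
The logarithm is then undefined with probability tending to $1/2$. The consistency statement in Proposition 3.4 of that paper must therefore exclude this range.
\end{remark}

\section{Conclusion and open problems}\label{sec:concl}

We have found the minimax rate for the fractal index of a Gaussian process when two derivatives of the variogram are controlled, at every bounded level of Gaussian white noise. For $\alpha<1/4$, the semiparametric model allows the same rates as the fBm. For $\alpha\ge1/4$ it does not, either without noise or with noise of fixed variance. Uniformly valid confidence intervals of length $O(n^{-1/2})$ must then rest on assumptions beyond (A1)--(A4).

Some questions remain. Our least favorable processes have spectral atoms, so the lower bounds say nothing about the subclass of Brownian semistationary processes. It would be interesting to know which conditions on the kernel restore the $\sqrt n$ rate there. We have also not studied optimal constants, adaptation to an unknown $\delta$, or the behavior of $\tilde\alpha$ under stochastic volatility.

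\appendix
\section{Proofs}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on $n$ or $\lambda$, and $A\asymp B$ if also $B\lesssim A$. Further, $\e(x):=\exp(2\pi ix)$ and $\hat g(\xi):=\int g(y)\e(-\xi y)\,dy$.

\begin{proof}[Proof of Proposition \ref{prop:class}]
(i) By (A1) and (A4), $L$ has a limit $c>0$ at zero and $|L(x)-c|\lesssim x^\beta$. Thus $R(x)=x^{2\alpha+1}(L(x)/c-1)$ satisfies $|R'(x)|\lesssim x^{2\alpha+\beta}$. Taking $y=x$ in (A3) and using continuity, we see that $L_2$ is bounded on $(0,1]$. Hence $|R''(x)|\lesssim x^{2\alpha-1}$.

(ii) Integration gives $|R(x)|\le2Mx^{2\alpha+1+\beta}$ on $(0,1]$. So $L(x)=c(1+x^{-2\alpha-1}R(x))$ tends to $c$ and satisfies $|L'(x)|\lesssim x^{-\delta}$, which proves (A1) and (A4). If $\alpha\neq0$, then $L_2(x)\to2\alpha(2\alpha+1)c\ne0$, which proves (A2) and (A3). If $\alpha=0$, take $L_2=1$ and use $|\gamma''(x)|\lesssim x^{-1}$.
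\end{proof}

\begin{lemma}\label{lem:rates}
There is $s\in(0,1/8]$ such that the following hold uniformly over $\alpha,\alpha'\in I$ and $\lambda\le\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item $N^{-1/2}\le r_N$ and $(N/N')^{1/2}\le r_{N'}/r_N\lesssim(N/N')^s$ for $1\le N\le N'$.
\item $r_N+\tau_N\lesssim n^{-s/3}$ for $N\asymp n^{1/3}$. In particular, $\varrho_n\lesssim n^{-s/3}$.
\item If $|\alpha-\alpha'|\le2/\log n$, then replacing $\alpha$ by $\alpha'$ changes $r_N$, $\tau_N$ (for $N\le n$) and $\varrho_n$ by bounded factors.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bounds in (i) hold because $Nr_N^2$ is non-decreasing and $r_1=1$. Let $\bar\alpha:=\max(\max I,3/8)$. Then
\begin{align*}
\sum_{N<k\le N'}k^{4\alpha-2}\le N^{4\alpha-4\bar\alpha}\sum_{k\le N'}k^{4\bar\alpha-2}\lesssim N^{4\alpha-1}(N'/N)^{4\bar\alpha-1},
\qquad \sum_{k\le N}k^{4\alpha-2}\ge\tfrac12N^{4\alpha-1}.
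\end{align*}
Thus $\bar r_{N'}/\bar r_N\lesssim(N/N')^{1-2\bar\alpha}$, and (i) holds with $s=\min(1-2\bar\alpha,1/8)$. Part (ii) follows from (i) and $\tau_N\le\Lambda N^{5/2}/n$. Part (iii) holds because all exponents involved are Lipschitz in $\alpha$.
\end{proof}

\subsection{Sparse measures that imitate Lebesgue measure}

We use the following estimate of \citet{Weil48}. If $\ell$ is prime and $g$ is a polynomial over $\Z/\ell\Z$ of degree $d$, where $1\le d<\ell$, then $|\sum_{t=0}^{\ell-1}\e(g(t)/\ell)|\le(d-1)\sqrt\ell$.

The Fourier coefficients of a measure $P$ on $\R$ with period $T$ are $\hat P(k):=T^{-1}\int_{[0,T)}\e(k\omega/T)P(d\omega)$. By Poisson summation,
\begin{align}\label{eq:poisson}
\int g\,dP=\sum_{k\in\Z}\hat P(k)\hat g(k/T),\qquad g\in C_c^\infty(\R).
\end{align}

Fix a Schwartz function $w\ge0$ with $\int w=1$ and with $\hat w$ supported in $(-1/4,1/4)$. Put $\tilde w:=w^2/\int w^2$. Its Fourier transform is supported in $(-1/2,1/2)$. For a prime $\ell\ge5$ and $v\in\{w,\tilde w\}$, define
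\begin{align*}
&U:=\{z\in\Z^4: z_i\equiv z_1^i \ (\mathrm{mod}\ \ell),\ i=2,3,4\},\qquad y(z):=\sum_{i=1}^4z_i\ell^{-i},\\
&\rho_v:=\sum_{z\in U}W_v(z)\,\delta_{y(z)},\qquad W_v(z):=\frac1\ell\prod_{i=2}^4v(z_i/\ell),
\end{align*}
where $\delta_y$ is the unit mass at $y$. Atoms with different labels $z$ are treated as distinct, even if their locations coincide. Labels of weight zero, which are the same for $w$ and $\tilde w$, are discarded.

\begin{lemma}\label{lem:comb}
The measure $\rho_v$ has period $1$, and
\begin{align*}
\hat\rho_v(0)=1,\qquad \hat\rho_v(k)=0\ \text{ for }0<|k|<\ell/2,\qquad|\hat\rho_v(k)|\le3\ell^{-1/2}\ \text{ for }0<|k|<\ell^4 .
\end{align*}
The sum of $(W_{\tilde w}(z)/W_w(z))^2$ over the atoms in one period equals $\ell\,(\int w^2)^{-3}$.
\end{lemma}

\begin{proof}
The shift $z_1\mapsto z_1+\ell$ preserves the weights and adds $1$ to $y(z)$. This gives the periodicity, and it allows us to sum over $z_1=t\in\{0,\ldots,\ell-1\}$ in place of one period. For $i=2,3,4$, Poisson summation gives
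\begin{align*}
\sum_{z_i\equiv t^i}v(z_i/\ell)\,\e(kz_i\ell^{-i})=\sum_{h\in\Z}\hat v(h-k\ell^{1-i})\,\e(ht^i/\ell).
\end{align*}
Only the integer $h=h_i$ nearest to $k\ell^{1-i}$ can contribute. Hence
\begin{align*}
\hat\rho_v(k)=\prod_{i=2}^4\hat v(h_i-k\ell^{1-i})\cdot\frac1\ell\sum_{t=0}^{\ell-1}\e\Big(\frac{kt+h_2t^2+h_3t^3+h_4t^4}{\ell}\Big).
\end{align*}
If $|k|<\ell/2$, then all $h_i$ vanish, and the first two claims follow. If $0<|k|<\ell^4$, write $k=\ell^{i-1}k'$ with $1\le i\le4$ and $\ell\nmid k'$. The coefficient of $t^i$ is then $k'$, so the polynomial has positive degree modulo $\ell$. Weil's estimate and $|\hat v|\le1$ give the third claim.

Finally, $(W_{\tilde w}/W_w)^2=\ell(\int w^2)^{-3}W_{\tilde w}$, and the weights $W_{\tilde w}$ sum to one over a period.
\end{proof}

We now adapt these measures to a frequency band. Fix $\alpha$ and a horizon $x_0\ge1$; constants may depend on both. Let $\|\cdot\|_{\alpha,x_0}$ be \eqref{eq:norm} with the supremum taken over $(0,x_0]$. Given $\Omega\ge4$, put $T:=4\Omega$ and choose a prime
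\begin{align*}
\ell\in[16x_0\Omega,\,32x_0\Omega]\ \text{ if }\alpha<1/4,\qquad \ell\in[16x_0\Omega^\theta,\,32x_0\Omega^\theta]\ \text{ if }\alpha\ge1/4 .
\end{align*}
Let $B:=\lceil\Omega^{1-\theta}\rceil$ if $\alpha=1/4$, and $B:=1$ otherwise. With $B_1:=\sum_{m\le B}m^{-1/2}$ and $B_2:=\sum_{m\le B}m^{-1}$, define
\begin{align*}
\phi:=\frac1{B_1}\sum_{m=1}^Bm^{-1/2}\delta_{m/(4x_0)},\qquad
\tilde\phi:=\frac1{B_2}\sum_{m=1}^Bm^{-1}\delta_{m/(4x_0)},\qquad
\eta:=r_\Omega\,\frac{\sqrt\ell\,B_1}{\sqrt{B_2}} .
\end{align*}
The profiles $\phi$ and $\tilde\phi$ matter only at $\alpha=1/4$, where they produce the logarithm.

Let $P$ be obtained from $\rho_w$ by multiplying all locations and weights by $T$ and then convolving with $\phi$. Define $\tilde P$ in the same way from $\rho_{\tilde w}$ and $\tilde\phi$. Both measures have period $T$, and
\begin{align*}
\hat P(k)=\hat\rho_w(k)\int\e(k\omega/T)\,\phi(d\omega),
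\end{align*}
with the analogous formula for $\tilde P$. Their atoms have the same labels $(z,m)$ and the same locations. By Lemma \ref{lem:comb},
\begin{align}\label{eq:info}
\sum_{\text{one period}}\Big(\frac{\text{weight in }\tilde P}{\text{weight in }P}\Big)^2\asymp\ell\,\frac{B_1^2}{B_2}=\frac{\eta^2}{r_\Omega^2}.
\end{align}
We also have
\begin{align}\label{eq:eta}
r_\Omega\le\eta\lesssim1 .
\end{align}
For $\alpha\ne1/4$, the upper bound holds because $r_\Omega\lesssim\ell^{-1/2}$. For $\alpha=1/4$, it follows from $B_1^2\asymp\Omega^{1-\theta}$ and $r_\Omega^2\lesssim\Omega^{-1}\log\Omega\asymp B_2/\Omega$.

Call $g$ a \emph{bump at $\Omega$} if it is smooth, is supported in $[\Omega/2,5\Omega]$, and satisfies $|g^{(i)}|\le C_i\Omega^{-2\alpha-2-i}$ for all $i\ge0$, with constants $C_i$ independent of $\Omega$. For a signed measure $\nu$ of bounded support with $\int\omega^2d|\nu|<\infty$, put
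\begin{align*}
G_\nu(x):=2\int\left(1-\cos2\pi\omega x-2\pi^2\omega^2x^2\right)\nu(d\omega).
\end{align*}
This function and its first three derivatives vanish at zero.

\begin{lemma}\label{lem:block}
Let $g$ be a bump at $\Omega$, and let $\nu$ be either $\eta g\cdot(P-d\omega)$ or $r_\Omega g\cdot(\tilde P-d\omega)$. Uniformly over $\Omega\ge4$ and over $\alpha'<1/2$ with $0\le\alpha'-\alpha\le1/\log\Omega$,
\begin{align*}
\Big|\int\omega^2d\nu\Big|\lesssim\Omega^{-4},\qquad\|G_\nu\|_{\alpha',x_0}\lesssim1 .
\end{align*}
\end{lemma}

\begin{proof}
Let $c_k$ be the Fourier coefficients of $\eta P$ or of $r_\Omega\tilde P$, respectively. By Lemma \ref{lem:comb} and \eqref{eq:eta}, we have $|c_k|\lesssim1$ for all $k$, and $c_k=0$ for $0<|k|<\ell/2$. Put $J_i(x):=\int\omega^i\e(\omega x)\,\nu(d\omega)$ for $i\le4$. In \eqref{eq:poisson}, the term $k=0$ cancels against $d\omega$. Integrating by parts in the other terms gives, for every fixed $K\geq 2$,
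\begin{align}\label{eq:J}
|J_i(x)|\lesssim\Omega^{i-2\alpha-1}\sum_{|k|\ge\ell/2}|c_k|\,(1+|k-Tx|)^{-K}.
\end{align}
Since $\ell\ge\Omega^{1/4}$, we can choose $K$ so large that the terms with $|k-Tx|\ge\ell/8$ contribute $O(\Omega^{-4})$ to the right-hand side.

\emph{Small lags: $0\le x\le\ell/(4T)$.} All terms are of the kind just described, so $|J_i(x)|\lesssim\Omega^{-4}$. Taking $i=2$ and $x=0$ proves the first claim. Taking $i=4$ gives $|G_\nu^{(4)}|\lesssim1$ on this range. Hence $|G_\nu'(x)|\lesssim x^3$ and $|G_\nu''(x)|\lesssim x^2$, which are sufficient for the second claim. If $\alpha<1/4$, this range contains $(0,x_0]$, and the proof is complete.

\emph{Large lags: $\alpha\ge1/4$ and $\ell/(4T)<x\le x_0$.} Here $x>\Omega^{\theta-1}>1/\Omega$. The remaining terms in \eqref{eq:J} have $x/2\le k/T\le3x/2$, and so $0<k\le6x_0\Omega<\ell^4$. We claim that they satisfy
\begin{align}\label{eq:ck}
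|c_k|\lesssim\min\{\Omega^{-\theta/2},(\Omega x)^{2\alpha-1}\}.
\end{align}
Lemma \ref{lem:comb} and \eqref{eq:eta} give $|c_k|\lesssim\eta\ell^{-1/2}\lesssim\Omega^{-\theta/2}$. For $\alpha>1/4$, we also have $\eta\ell^{-1/2}=r_\Omega\lesssim\Omega^{2\alpha-1}\lesssim(\Omega x)^{2\alpha-1}$.

For $\alpha=1/4$, we use
\begin{align*}
\Big|\sum_{m\le B}m^{-1/2}\e(my)\Big|\lesssim y^{-1/2},\qquad0<y\le1/2,
\end{align*}
which follows by splitting the sum at $1/y$ and summing the tail by parts. With $y=k/(4x_0T)$, it gives $|c_k|\lesssim r_\Omega B_2^{-1/2}x^{-1/2}\lesssim(\Omega x)^{-1/2}$ in the case of $\eta P$. In the case of $r_\Omega\tilde P$, we simply have $|c_k|\lesssim r_\Omega\ell^{-1/2}\lesssim\Omega^{-1/2}$. This proves \eqref{eq:ck}.

The definition of $\theta$ gives $-2\alpha-\theta/2=(\theta-1)(2\alpha+\beta)$. By \eqref{eq:J} and \eqref{eq:ck}, therefore,
\begin{align*}
|G_\nu'(x)|&\lesssim|J_1(x)|+|J_2(0)|\lesssim\Omega^{(\theta-1)(2\alpha+\beta)}+\Omega^{-4}\lesssim x^{2\alpha+\beta},\\
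|G_\nu''(x)|&\lesssim|J_2(x)|+|J_2(0)|\lesssim x^{2\alpha-1}.
\end{align*}
Finally, $x^{-2(\alpha'-\alpha)}\le\Omega^{2/\log\Omega}\lesssim1$, so $\alpha$ may be replaced by $\alpha'$ in these two bounds.
\end{proof}

\subsection{Proofs of the lower bounds}

Let $F$ be a measure on $(0,\infty)$ with $\int\min(1,\omega^2)\,dF<\infty$. We associate with it the process
\begin{align*}
X_t=\int\left(\cos2\pi\omega t-1_{\{\omega<1\}}\right)\mathcal W_1(d\omega)+\int\sin(2\pi\omega t)\,\mathcal W_2(d\omega),
\end{align*}
where $\mathcal W_1,\mathcal W_2$ are independent Gaussian random measures with control measure $F$. It has stationary increments and variogram $\gamma(x)=2\int(1-\cos2\pi\omega x)\,dF$. The variogram $x^{2\alpha+1}$ corresponds to the density $f_\alpha(\omega)=K_\alpha\omega^{-2\alpha-2}$, where $K_\alpha>0$ is continuous in $\alpha$.

Call $F$ \emph{regular} with parameters $(\alpha,c,S)$ if it coincides with $cf_\alpha\,d\omega$ on some half-line $[\omega_0,\infty)$ and
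\begin{align*}
S(x):=\gamma(x)-cx^{2\alpha+1}=O(x^4),\qquad x\to0 .
\end{align*}
The function $S$ is then the restriction of an even entire function. So the process satisfies (A1)--(A4), by Proposition \ref{prop:class}(ii). Both lower bounds follow from the next result.

\begin{proposition}\label{prop:two}
Let $F$ be regular with parameters $(\alpha,c,S)$, and fix $\varepsilon,\Lambda>0$ and $x_0\ge1$. There are $a>0$ and $n_0$ with the following property. For $n\ge n_0$, $\lambda\in[0,\Lambda]$ and $\Delta:=a\varrho_n(\alpha,\lambda)$, there are regular measures $F^0$ and $F^1$, with parameters $(\alpha,c,S^0)$ and $(\alpha+\Delta,c^1,S^1)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $|c^1-c|\le\varepsilon$, and $F^i-F$ is carried by $[1,\infty)$ and has total variation at most $\varepsilon$;
\item $\|S^i-S\|_{\alpha',x_0}\le\varepsilon$ for all $\alpha'\in[\alpha,\alpha+2\Delta]$;
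\item with $\mu=0$ and $\sigma_u^2=c\lambda$, the two laws of $(Z_1,\ldots,Z_n)$ are at total variation distance at most $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\omega_0\ge1$. Let $\zeta\in(0,1)$ be small and put $a:=\zeta^2$. We prove (i)--(iii) with $O(\zeta)+o(1)$ in place of $\varepsilon$, which is enough. The constants may depend on $F$, $\Lambda$ and $x_0$, but not on $\zeta$. The $o(1)$ terms tend to zero as $n\to\infty$ for fixed $\zeta$, uniformly in $\lambda$. By Lemma \ref{lem:rates}, $\Delta\log n=o(1)$.

\emph{Step 1: the top frequency.} If $\tau_n\le r_n$, we say that the noise is \emph{weak} and put $N:=n$. Otherwise the noise is \emph{strong}, and $N\le n$ is the smallest positive integer with $\tau_N>r_N$. In the latter case $\Lambda N^3>n$, so $N\to\infty$, and $\varrho_n\le2r_{N-1}\lesssim r_N$. Thus
\begin{align}\label{eq:Delta}
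\Delta\lesssim\zeta^2r_N\ \text{ in both cases},\qquad\Delta\lesssim\zeta^2\tau_N\ \text{ for strong noise}.
\end{align}
Put $f^0:=cf_\alpha$ and $f^1(\omega):=f^0(\omega)(\omega/N)^{-2\Delta}$. Then $f^1=c^1f_{\alpha+\Delta}$ with $c^1=c+o(1)$. The difference $D:=f^1-f^0$ satisfies, for each $i\geq0$,
\begin{align}\label{eq:D}
|D^{(i)}(\omega)|\lesssim\Delta\left(1+|\log(\omega/N)|\right)\omega^{-2\alpha-2-i},\qquad\omega\ge1 .
\end{align}

\emph{Step 2: splitting the difference.} Let $\Omega_j:=N2^{-j}$ for $j=0,\ldots,J$, where $J$ is determined by $4\omega_0\le\Omega_J<8\omega_0$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Then $D=D_{\rm lo}+\sum_{j=1}^JD_j+D_{\rm hi}$, where
\begin{align*}
D_{\rm lo}:=D\cdot(1-\chi(\omega/\Omega_J)),\qquad D_j:=D\cdot(\chi(\omega/\Omega_j)-\chi(\omega/\Omega_{j-1})),\qquad D_{\rm hi}:=D\cdot\chi(\omega/N).
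\end{align*}
For strong noise, put $D_0:=0$. For weak noise, extend $D_{\rm hi}$ by zero to $\R$ and fold it into $[n,3n]$ by setting
\begin{align*}
D_0(\omega):=\left(\chi(\omega/n)-\chi(\omega/n-1)\right)\sum_{m\in\Z}D_{\rm hi}(\omega+mn).
\end{align*}
The integer translates of $\chi(\cdot)-\chi(\cdot-1)$ sum to one. For weak noise, it follows that
\begin{align}\label{eq:alias}
\int\cos(2\pi\omega k/n)\left(D_{\rm hi}-D_0\right)d\omega=0,\qquad k\in\Z .
\end{align}

For $0\le j\le J$, the function $D_j$ is supported in $[\Omega_j,4\Omega_j]$. By \eqref{eq:D}, it is $\Delta(1+j)$ times a bump at $\Omega_j$; for $j=0$ this uses $2\alpha+2>1$. Put
\begin{align*}
\zeta_j:=\zeta(1+j)^{-2},\qquad t_j:=(1+j)^32^{-js}.
\end{align*}
Lemma \ref{lem:rates} gives $r_N\lesssim2^{-js}r_{\Omega_j}$. Together with \eqref{eq:Delta}, this shows that
\begin{align}\label{eq:Dj}
D_j=\zeta t_j\,\zeta_jr_{\Omega_j}\,g_j,
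\end{align}
where $g_j$ is a bump at $\Omega_j$ whose constants do not depend on $j$.

\emph{Step 3: the two measures.} Let $P_j,\tilde P_j,\eta_j$ be the objects of Lemma \ref{lem:block} for $\Omega=\Omega_j$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $[1/2,5]$ and equal to $1$ on $[1,4]$. Put $A_j(\omega):=\zeta_j\eta_j\Omega_j^{-2\alpha-2}\psi(\omega/\Omega_j)$ and
\begin{align*}
\nu^0&:=m^0\delta_{\omega_0}-\zeta f^01_{[\omega_0,2\omega_0]}\,d\omega+\sum_{j=0}^JA_j\cdot(P_j-d\omega),\\
\nu^1&:=\nu^0+(m^1-m^0)\delta_{\omega_0}-D_{\rm lo}\,d\omega+\sum_{j=0}^JD_j\cdot(\tilde P_j-d\omega).
\end{align*}
The numbers $m^i$ are chosen so that $\int\omega^2d\nu^i=0$.

By Lemma \ref{lem:block}, the two sums over $j$ have second moments of order at most $\sum_j\zeta_j\Omega_j^{-4}\lesssim\sum_j(1+j)^{-2}16^{j-J}=o(1)$. Since $2\alpha<1$, dominated convergence gives $\int\omega^2|D_{\rm lo}|\,d\omega=o(1)$. Hence
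\begin{align}\label{eq:m}
m^i=\zeta\omega_0^{-2}\int_{\omega_0}^{2\omega_0}\omega^2f^0\,d\omega+o(1),\qquad i=0,1,
\end{align}
and both numbers are positive for large $n$.

Define $F^0:=F+\nu^0$ and $F^1:=F+D\,d\omega+\nu^1$. Then
\begin{align}\label{eq:diff}
F^1-F^0=(m^1-m^0)\delta_{\omega_0}+(D_{\rm hi}-D_0)\,d\omega+\sum_{j=0}^JD_j\cdot\tilde P_j .
\end{align}
Both measures agree with $F$ on $(0,\omega_0)$, and $F^i=f^id\omega$ on $(5N,\infty)$.

\emph{Step 4: positivity.} The supports of the $A_j$ have bounded overlap, so $\sum_jA_j\lesssim\zeta f^0$ by \eqref{eq:eta}. Also, $|D_{\rm hi}|+|D_0|\lesssim\Delta f^0$ on $(0,5N]$. For small $\zeta$ and large $n$, the absolutely continuous parts of $F^0$ and $F^1$ are therefore non-negative.

Consider next the labeled atoms of $A_j\cdot P_j$. In $F^1$, they become the atoms of $A_j\cdot P_j+D_j\cdot\tilde P_j$. The support of $D_j$ lies within one period, and $\psi(\omega/\Omega_j)=1$ there. By \eqref{eq:Dj} and \eqref{eq:info}, the relative changes in the masses of the atoms satisfy
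\begin{align}\label{eq:chi}
\sum_{j=0}^J\ \sum_{\text{atoms}}(\text{relative change})^2\lesssim\sum_{j=0}^J\Big(\frac{\zeta t_jr_{\Omega_j}}{\eta_j}\Big)^2\frac{\eta_j^2}{r_{\Omega_j}^2}\lesssim\zeta^2 .
\end{align}
For small $\zeta$, every relative change is thus at most $1/2$ in absolute value. So $F^0$ and $F^1$ are non-negative measures.

\emph{Step 5: proof of (i) and (ii).} The measures $P_j$ and $\tilde P_j$ have mean density one. Hence the $j$th terms in $\nu^0$ and $\nu^1$ have total variation $O(\zeta_j\Omega_j^{-2\alpha-1})$. Moreover, $\int_1^\infty|D|\,d\omega=o(1)$ by \eqref{eq:D}. Together with \eqref{eq:m}, this proves (i).

Since $\int\omega^2d\nu^i=0$, we have $S^i-S=G_{\nu^i}$. In particular, $F^i$ is regular. By Lemma \ref{lem:block}, the sums over $j$ contribute $O(\sum_j\zeta_j)=O(\zeta)$ to $\|G_{\nu^i}\|_{\alpha',x_0}$. The rest of $\nu^i$ is a measure $\nu$ on $(0,16\omega_0]$ with $\int\omega^2d|\nu|=O(\zeta)+o(1)$. The same bound then holds for $|G_\nu^{(4)}|$, and hence for $\|G_\nu\|_{\alpha',x_0}$. This proves (ii).

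\emph{Step 6: proof of (iii).} We use a standard fact. Suppose two centered Gaussian vectors have covariance matrices $\Sigma_0,\Sigma_1$, and the Frobenius norm $d$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ is at most $1/2$. Then their Kullback--Leibler divergence is at most $d^2/2$. By Pinsker's inequality, their total variation distance is at most $d/2$. The same holds for countably many independent coordinates.

Under either hypothesis, the observation vector is the sum of three independent components:
\begin{enumerate}[label=(\alph*)]
\item the contribution of $F$ on $(0,\omega_0)$ and of the absolutely continuous part of $F^i$ on $[\omega_0,N)$;
\item the contribution of the labeled atoms and of the atom at $\omega_0$;
\item the noise, plus the contribution of the absolutely continuous part of $F^i$ on $[N,\infty)$.
\end{enumerate}
It suffices to bound the distance for each component. By \eqref{eq:diff}, component (a) has the same law under both hypotheses.

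In (b), an atom of mass $m$ at $\omega$ contributes a linear combination of $\cos2\pi\omega t$ and $\sin2\pi\omega t$ with independent $N(0,m)$ coefficients. So (b) is the same function of these coefficients under both hypotheses. By \eqref{eq:m} and \eqref{eq:chi}, the two laws of the coefficients are at distance $O(\zeta)+o(1)$.

In (c), the $(j,j')$ entry of $\Sigma_1-\Sigma_0$ is $h((j-j')/n)$, where $h(x):=\int\cos(2\pi\omega x)(D_{\rm hi}-D_0)\,d\omega$. For weak noise, all entries vanish by \eqref{eq:alias}. For strong noise, \eqref{eq:D} and one integration by parts give $|h(x)|\lesssim\Delta N^{-2\alpha-1}(1+N|x|)^{-1}$. The eigenvalues of $\Sigma_0$ are at least $c\lambda$, and $N\le n$. Therefore
\begin{align*}
d^2\le\frac{n}{(c\lambda)^2}\sum_{k\in\Z}h(k/n)^2\lesssim\frac{\Delta^2n^2}{\lambda^2N^{4\alpha+3}}=\frac{\Delta^2}{\tau_N^2}\lesssim\zeta^4,
\end{align*}
by \eqref{eq:Delta}. This proves (iii).
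\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Apply Proposition \ref{prop:two} to $F=f_\alpha\,d\omega$, with $x_0=1$ and tolerance $\varepsilon/2$. The remainders $S^0$ and $S^1/c^1$ then have norm at most $\varepsilon$. The events $\{|T_n-\alpha^i|<\Delta/2\}$, $i=0,1$, are disjoint, so the two error probabilities sum to at least $1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
We construct regular measures $F_l$ with parameters $(\alpha_l,c_l,S_l)$, starting from $F_0:=f_{\alpha_0}d\omega$ and the tolerance $\varepsilon_0:=\varepsilon/10$.

Given $F_l$ and $\varepsilon_l$, apply Proposition \ref{prop:two} with tolerance $\varepsilon_l$, horizon $x_0=l+1$ and $\lambda=\sigma_u^2/c_l$. Let $a_l$ be the resulting constant. Choose an admissible sample size $n_l$, larger than the previous ones, such that
\begin{align*}
\Delta_l:=a_l\varrho_{n_l}(\alpha_l,\sigma_u^2/c_l)\le\min(\varepsilon_l,1/\log n_l),\qquad\xi_{n_l}\le a_l/(l+1).
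\end{align*}
As in the previous proof, one of the two measures, which we call $F_{l+1}$, gives
\begin{align}\label{eq:err}
\PP\left(|T_{n_l}-\alpha_{l+1}|\ge\Delta_l/2\right)\ge(1-\varepsilon_l)/2\ge0.45 .
\end{align}
The covariance matrix of the $n_l$ observations is non-singular, because $F_{l+1}$ has a positive density on a half-line. We can therefore choose $\varepsilon_{l+1}\le\Delta_l/8$ so small that any change of $F_{l+1}$ on $[1,\infty)$, of total variation at most $2\varepsilon_{l+1}$, moves the law of these observations by at most $0.1$ in total variation.

The tolerances satisfy $\sum_{k\ge l}\varepsilon_k\le2\varepsilon_l$. Hence $F_l-F_0$ converges in total variation, which defines a limit measure $F_\infty$. Also, $c_l\to c\in[0.8,1.2]$ and $\alpha_l\uparrow\alpha\le\alpha_0+\varepsilon$. For each $l$,
\begin{align*}
0\le\alpha-\alpha_{l+1}\le2\varepsilon_{l+1}\le\Delta_l/4,\qquad\text{and so}\qquad\alpha\in[\alpha_l,\alpha_l+2\Delta_l].
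\end{align*}
It follows that $\|S_{l+1}-S_l\|_{\alpha,l+1}\le\varepsilon_l$.

The process $X$ associated with $F_\infty$ thus has variogram $cx^{2\alpha+1}+S(x)$, where $S=\sum_l(S_{l+1}-S_l)$ belongs to $C^2(0,\infty)$ and $\|S/c\|_\alpha\le\varepsilon$. The series for $x^{1-2\alpha}S''(x)$ converges uniformly on $(0,1]$, and each of its terms tends to zero with $x$. By Proposition \ref{prop:class}(ii), $X$ satisfies (A1)--(A4).

For this process, \eqref{eq:err} gives $\PP(|T_{n_l}-\alpha|\ge\Delta_l/4)\ge0.35$. By Lemma \ref{lem:rates}(iii),
\begin{align*}
\Delta_l\asymp a_l\varrho_{n_l}(\alpha,\sigma_u^2)\ge(l+1)\,\xi_{n_l}\varrho_{n_l}(\alpha,\sigma_u^2),
\end{align*}
with constants independent of $l$. The claim follows for $n=n_l$ and all large $l$.
\end{proof}

\subsection{Proofs of the upper bounds}

Both estimators are invariant under shifts and rescaling of the data, so we take $\mu=0$ and $c=1$. Constants now depend only on $I$, $\delta$, $M$ and $\Lambda$, and in the first proof on $p$ and $m$.

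\begin{proof}[Proof of Proposition \ref{prop:ols}]
Fix $k\le m$. Since $|\gamma''(x)|\lesssim x^{2\alpha-1}$, two increments of length $k/n$ whose starting points are $j/n$ apart have correlation $O((1+j)^{2\alpha-1})$. The Hermite expansion of $|x|^p$ contains only even terms. The correlation between the $p$th absolute powers is therefore $O((1+j)^{4\alpha-2})$. Hence $\hat\gamma_p(k/n)/\E[\hat\gamma_p(k/n)]$ has variance $O(\bar r_n^2)$.

Moreover, $\E[\hat\gamma_p(k/n)]=C_p(k/n)^{(\alpha+1/2)p}(1+O(n^{-\beta}))$, and $n^{-\beta}\le\bar r_n$. The result follows on taking logarithms.
\end{proof}

\begin{lemma}\label{lem:Q}
For $1\le b\le n/3$ and $N:=n/b$,
\begin{align*}
\Big\|Q_b-N^{-2\alpha-1}q_b(\alpha)-\frac{6\lambda}{b}\Big\|_{L^2}\lesssim N^{-2\alpha-1}(r_N+\tau_N).
\end{align*}
\end{lemma}

\begin{proof}
Split $Y_i=Y_i^X+Y_i^u$ into signal and noise. For $0\le k<N_b$, put
\begin{align*}
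\Gamma_k:=N^{2\alpha+1}\operatorname{Cov}(Y^X_1,Y^X_{1+k})=-\frac{N^{2\alpha+1}}2\sum_{l,l'}d_ld_{l'}\,\gamma\Big(\frac{|k+(l'-l)/b|}{N}\Big).
\end{align*}
Then $\Gamma_0=q_b(\alpha)+O(N^{-\beta})$ and $\operatorname{Var}(Y_i^u)=6\lambda/b$. Since $N^{-\beta}\le r_N$, the bias is of the stated order.

We have $\sum_l|d_l|=4$ and $\sum_ld_l=\sum_lld_l=0$. Thus $\sum_{l,l'}d_ld_{l'}(l'-l)^i=0$ for $i=0,\ldots,3$. For $k\ge6$, apply Taylor's formula of order four to $x^{2\alpha+1}$, and of order one or two to $R$. For smaller $k$, bound the terms directly. This gives
\begin{align*}
|\Gamma_k|\lesssim k^{-2}+\min\{k^{2\alpha-1},\,k^{2\alpha+\beta}N^{-\beta}\},\qquad1\le k<N_b .
\end{align*}

Let $1\le K\le N_b$, and split the indices $i$ into $\lceil N_b/K\rceil$ groups of at most $K$ consecutive ones. Within a group, use $\operatorname{Cov}((Y_i^X)^2,(Y_j^X)^2)=2\operatorname{Cov}(Y_i^X,Y_j^X)^2$. Between groups, use Minkowski's inequality. We obtain
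\begin{align*}
\operatorname{Var}\Big(\frac{N^{2\alpha+1}}{N_b}\sum_i(Y_i^X)^2\Big)\lesssim\frac1K\sum_{0\le k<K}\Gamma_k^2 .
\end{align*}
For $K=N_b\asymp N$, the right-hand side is $O(\bar r_N^2)$. For $K\asymp N^\theta$, it is $O(N^{-\theta})$, because
\begin{align*}
N^{-2\beta}\sum_{1\le k<K}k^{4\alpha+2\beta}\lesssim N^{-2\beta}K^{2\beta+(4\alpha+1)_+}\lesssim1 .
\end{align*}
The variance on the left is therefore $O(r_N^2)$.

The $Y_i^u$ are $2$-dependent and Gaussian. So $N_b^{-1}\sum_i(Y_i^u)^2$ has standard deviation $O(\lambda b^{-1}N^{-1/2})=O(N^{-2\alpha-1}\tau_N)$. Conditioning on $X$ shows that the cross term has mean zero and variance
\begin{align*}
O(\lambda b^{-1}N^{-2\alpha-2})=O(N^{-4\alpha-2}\,\tau_NN^{-1/2}).
\end{align*}
Since $\tau_NN^{-1/2}\le(r_N+\tau_N)^2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $b\in\mathcal B$, write $N=n/b$ and $E_b:=r_N+\tau_N$. By Lemma \ref{lem:rates}(i), $\min_{b\in\mathcal B}E_b\asymp\varrho_n$.

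\emph{A deterministic block length.} Apply Lemma \ref{lem:Q} with block lengths $b$ and $1$. The error from $Q_1/b$ is of order $b^{-1}(n^{-2\alpha-1}r_n+\lambda n^{-1/2})\lesssim N^{-2\alpha-1}E_b$. Hence
\begin{align}\label{eq:V}
\Big\|\frac{N^{2\alpha+1}V_b}{v_b(\alpha)}-1\Big\|_{L^2}\lesssim E_b,
\end{align}
and the relative error of $V_{2b}$ obeys the same bound. Since $\Psi_b'\ge1$,
\begin{align*}
|\tilde\alpha_b-\alpha|\le|\Psi_b(\tilde\alpha_b)-\Psi_b(\alpha)|\le2\,|V_{2b}/V_b-\Psi_b(\alpha)| .
\end{align*}
If $tE_b<1$, the right-hand side is at most $tE_b$ whenever both relative errors are below a small fixed multiple of $tE_b$. If $tE_b\ge1$, then $|\tilde\alpha_b-\alpha|\le tE_b$ always. Chebyshev's inequality now gives
\begin{align}\label{eq:tail}
\PP(|\tilde\alpha_b-\alpha|>tE_b)\lesssim t^{-2},\qquad t>0 .
\end{align}

\emph{The pilot estimates.} By Lemma \ref{lem:rates}(ii), $E_{b_0}\lesssim n^{-s/3}$. Use \eqref{eq:V}, \eqref{eq:tail}, and Lemma \ref{lem:Q} with $q_1(\alpha)=4-2^{2\alpha+1}>0$. With probability tending to one uniformly, they give
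\begin{align*}
|\check\alpha-\alpha|\le1/\log n,\qquad\check\lambda\asymp\lambda+n^{-2\alpha-1}.
\end{align*}
For $N\le n$, we have $n^{-2\alpha-1}N^{2\alpha+3/2}/n\le N^{-1/2}\le r_N$. On this event, therefore, the criterion that defines $\hat b$ is within constant factors of $E_b$ for all $b\in\mathcal B$, by Lemma \ref{lem:rates}(iii). So $\hat b$ belongs to the deterministic set
\begin{align*}
\mathcal B_0:=\Big\{b\in\mathcal B:E_b\le C_0\min_{b'\in\mathcal B}E_{b'}\Big\},
\end{align*}
for some constant $C_0$.

\emph{The selected block length.} The set $\mathcal B_0$ has bounded size. Indeed, suppose $b,b'\in\mathcal B_0$ and $b'\ge4^ib$. Compare the sampling error at $2^ib$ with that at $b'$, and the noise error at $2^ib$ with that at $b$. This gives
\begin{align*}
E_{2^ib}\lesssim2^{-is}E_{b'}+2^{-i/2}E_b\lesssim2^{-is}\min_{b''\in\mathcal B}E_{b''},
\end{align*}
which bounds $i$. Summing \eqref{eq:tail} over $b\in\mathcal B_0$ completes the proof.
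\end{proof}

\end{document}
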